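\documentclass{siamltex}
\usepackage{a4wide,amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Block-structured backward errors of optimal control pencils as exact thresholds for time-varying and nonlinear perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward errors of optimal control pencils are defined through constant perturbations. It is shown that they are also exact thresholds for much larger perturbation classes. The setting is a complex system with nonsingular leading matrix and one norm-bounded perturbation block. Below the distance to unstabilizability, no causal Lipschitz perturbation destroys stabilizability. Below the distance to uncontrollability, no memoryless Lipschitz perturbation destroys global controllability. For semidefinite state weights, the distance to an unsolvable optimal control problem is the same for constant and for time-varying perturbations. The controls may depend on the perturbation. For linear time-varying perturbations of standard systems, the worst-case control time is determined to leading order. An example shows that symmetry-preserving backward errors need not be thresholds in this sense.
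\end{abstract}

\section{Introduction}
We study what the structured backward errors of the even pencil
\begin{equation}\label{pencil}
L(z)=\begin{bmatrix}0&A&B\\A^H&Q&0\\B^H&0&S\end{bmatrix}
+z\begin{bmatrix}0&E&0\\-E^H&0&0\\0&0&0\end{bmatrix},\qquad A=J-R,
\end{equation}
say about the control problem behind it. Here $E,J,R,Q\in\C^{n,n}$, $B\in\C^{n,m}$, $J^H=-J$ and $R^H=R$. We assume throughout that $E$ is nonsingular, $Q=Q^H\ge0$ and $S=S^H>0$. The problem is to minimize
\begin{equation}\label{cost}
\int_0^\infty x^HQx+u^HSu\ dt
\end{equation}
over the square integrable solutions of $E\dot x=Ax+Bu$, $x(0)=x_0$. It is solvable for every $x_0$ exactly when the system is stabilizable and $L(z)$ has no eigenvalue on the imaginary axis.

For $Q=0$, Mehl, Mehrmann and Sharma \cite{MMS} computed backward errors of imaginary eigenvalues and eigenpairs under perturbations of selected blocks among $J,R,E,B$. Further structured backward errors and distances are obtained in \cite{BS,BMPS,MV}. For the closely related distances to uncontrollability and unstabilizability see \cite{Eis,KK,KQT}. All these quantities refer to constant perturbations. Modelling errors, however, often vary in time, are nonlinear, or have memory. One would like to know whether the computed numbers protect against such errors.

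For stability the answer is classical. Hinrichsen and Pritchard showed that the complex stability radius does not change when time-varying, nonlinear or dynamic perturbations are admitted, see \cite{HP}. For stabilizability, one can apply this after closing a feedback loop, which leads to the margins of $H_\infty$ control \cite{KPZ}. But the best margin of a fixed state feedback can be smaller than the distance to unstabilizability by any factor (Example~\ref{ex:feedback}). The classical theorems on controllability under nonlinear perturbations \cite{Dau,Luk} concern bounded, sublinear or sufficiently small terms. To our knowledge, the exact thresholds have not been identified.

We show that they are the backward errors themselves. The first four results allow any complex perturbation structure with one full block, which includes every block-structure-preserving class of \cite{MMS}, except that the fourth concerns perturbations of $A$ with $E=I$.
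\begin{enumerate}
\item Stabilizability survives all causal perturbations with Lipschitz constant $\varepsilon$ if and only if $\varepsilon$ is below the distance to unstabilizability (Theorem~\ref{thm:stab}).
\item The optimal control problem stays uniquely solvable under all time-varying perturbations of norm at most $\varepsilon$ if and only if it does so under the constant ones (Theorem~\ref{thm:lq}).
\item Global controllability survives all memoryless perturbations with Lipschitz constant $\varepsilon$ if and only if $\varepsilon$ is below the distance to uncontrollability. If $E$ is not perturbed, linear growth with slope $\varepsilon$ can replace the Lipschitz condition (Theorem~\ref{thm:contr}).
\item Lipschitz systems admit exponentially convergent state estimators exactly up to the distance to undetectability (Theorem~\ref{thm:est}).
\end{enumerate}
If $E$ is perturbed, then $\varepsilon$ is always taken so small that $E$ cannot become singular. For $E=I$ and linear time-varying perturbations of $[A~B]$, we also determine the worst-case control time to leading order (Theorems~\ref{thm:time} and~\ref{thm:sharp}). It does not depend on $n$.

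The main step is to construct a weight in time, and a solution operator of the nominal control problem, whose weighted gain is arbitrarily close to the reciprocal of the backward error. Several ingredients are known. Passing from resolvent bounds to observability by a cutoff and Plancherel's theorem goes back to \cite{BZ,Mil}, where unitary groups are treated and \cite{Mil} obtains the constant $\pi$ that reappears in section~5. An averaged version for nonautonomous equations is given in \cite{HHO}. Weighted estimates for abstract differential inequalities appear in \cite{AN}, our localization is of IMS type \cite{CFKS}, and weighted duality is familiar from \cite{FI}. A link between Lipschitz observers with constant gain and the distance to unobservability was proposed in \cite{RC} and revised in \cite{ASV}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\C_+$ for the closed right half plane. For functions, $\|\cdot\|_2$ is the $L^2$ norm and $\|y\|_W^2=\int W(t)\|y(t)\|^2dt$. The letter $M$ denotes constants that may change from line to line.

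Section~2 collects auxiliary facts and section~3 defines the distances and perturbation classes. The threshold theorems are proved in section~4. Section~5 treats the control time and symmetry-preserving perturbations, and section~6 gives two examples that mark the limits of the results.

\section{Preliminaries}
We need a version of Finsler's lemma that is uniform in a spectral parameter.

\begin{lemma}\label{lem:finsler}
Let $\Omega\subseteq\C$ be closed, let $\Pi$ be a Hermitian form in $\xi=(y,v)\in\C^n\times\C^k$, and let $K_1\in\C^{n,n+k}$ and $K_2\in\C^{l,n+k}$. Suppose that $\Pi(\xi)>0$ whenever $\xi\ne0$, $K_2\xi=0$, and either $y=0$ or $K_1\xi=zy$ for some $z\in\Omega$. Then there are $\mu,c>0$ such that
\[
\Pi(\xi)+\mu\|zy-K_1\xi\|^2+\mu\|K_2\xi\|^2\ge c\|\xi\|^2\qquad\text{for all }\xi\text{ and all }z\in\Omega .
\]
\end{lemma}
\begin{proof}
Otherwise the inequality with $\mu=j$, $c=1/j$ fails for some $z_j\in\Omega$ and unit vectors $\xi_j=(y_j,v_j)$. Along a subsequence $\xi_j\to\xi$, and then $\Pi(\xi)\le0$, $K_2\xi=0$ and $z_jy_j\to K_1\xi$. Either $y=0$, or $z_j$ converges to some $z\in\Omega$ with $K_1\xi=zy$. Both cases contradict the hypothesis.
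\end{proof}

\begin{lemma}\label{lem:monotone}
Let $\varphi\in L^1(0,\infty)$ satisfy $\Phi(\tau):=\int_0^\tau\varphi\le0$ for all $\tau$, and let $\varrho\ge0$ be Lipschitz and nonincreasing. Then $\int_0^\infty\varrho\varphi\le0$.
\end{lemma}
\begin{proof}
We have $\int_0^\tau\varrho\varphi=\varrho(\tau)\Phi(\tau)-\int_0^\tau\dot\varrho\,\Phi\le0$ for every $\tau$.
\end{proof}

We also use the following standard criterion, see \cite{Son}. A system $\dot x=A(t)x+B(t)u$ with bounded measurable coefficients fails to be controllable on $[0,T]$ if and only if $-\dot y=A(t)^Hy$ has a nonzero solution with $B(t)^Hy(t)=0$ almost everywhere on $[0,T]$.

\section{Structured backward errors and perturbation classes}
Fix structure matrices $D,\Gamma_E,\Gamma_A,\Gamma_B$. For a complex matrix $\Delta$ of suitable size put
\[
[E_\Delta~A_\Delta~B_\Delta]=[E~A~B]+D\Delta[\Gamma_E~\Gamma_A~\Gamma_B],
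\]
and let $L_\Delta(z)$ be the pencil \eqref{pencil} for these data. The eigenpair and eigenvalue backward errors are
\[
\eta(\lambda,x)=\inf\{\|\Delta\|_F\mid L_\Delta(\lambda)x=0\},\qquad \eta(\lambda)=\inf_{x\neq0}\eta(\lambda,x).
\]
With $D=I$, and with $\Delta$ consisting of any selection of the blocks of $[\Delta_J~\Delta_R~\Delta_E~\Delta_B]$, these are the errors $\eta^{\mathcal B}$ of \cite{MMS}. The symmetry-preserving errors $\eta^{\mathcal S}$ for the selections $J,R$ and $J,R,B$ are also included. In these cases $\Delta_J-\Delta_R$ is an arbitrary matrix of Frobenius norm $\|[\Delta_J~\Delta_R]\|_F$.

Let $H=-\Gamma_EE^{-1}D$. Since $\det E_\Delta=\det E\,\det(I-\Delta H)$, the smallest $\Delta$ that makes $E_\Delta$ singular has norm $1/\|H\|\in(0,\infty]$. For $\Omega=\C_+$ or $\Omega=\C$ we define
\[
\delta_\Omega=\min\Big\{1/\|H\|,\ \inf_{\lambda\in\Omega,\ y\neq0}\eta\big(\lambda,(y,0,0)\big)\Big\}.
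\]
The equation $L_\Delta(\lambda)(y,0,0)=0$ means $y^H[A_\Delta-\bar\lambda E_\Delta~~B_\Delta]=0$. Thus $\delta_s:=\delta_{\C_+}$ and $\delta_c:=\delta_\C$ are the structured \emph{distances to unstabilizability} and \emph{to uncontrollability}, where singularity of $E_\Delta$ also counts as a failure.

\begin{remark}\label{rem:kernel}\rm
Let $\lambda$ be imaginary and $L_\Delta(\lambda)(x_1,x_2,x_3)=0$. Multiply the second and third block rows by $x_2^H$ and $x_3^H$, add them, and use the first row. This gives $x_2^HQx_2+x_3^HSx_3=0$. Hence $x_3=0$ and
\[
x_1^H[A_\Delta+\lambda E_\Delta~~B_\Delta]=0,\qquad (A_\Delta+\lambda E_\Delta)x_2=0,\quad Qx_2=0 .
\]
The conditions on $x_1$, the conditions on $x_2$, and singularity of $E_\Delta$ each involve the action of $\Delta$ or $\Delta^H$ on a single vector. So $\Delta$ may be taken of rank at most one. Consequently $\delta_\Omega$ and $\eta(i\omega)$, $\omega\in\R$, do not change if $\|\Delta\|_F$ is replaced by $\|\Delta\|$.
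\end{remark}

To describe more general perturbations, we write the perturbed system as $E\dot x=Ax+Bu+Dw$, where $w=\Delta p$ and $p=\Gamma_Ax+\Gamma_Bu-\Gamma_E\dot x$. Multiplying $E,A,B,D$ from the left by $E^{-1}$ changes neither the solutions nor the distances. We therefore assume $E=I$ and obtain
\begin{equation}\label{sys}
\dot x=Ax+Bu+Dw,\qquad p=Fx+Gu+Hw,
\end{equation}
with $F=\Gamma_A-\Gamma_EA$ and $G=\Gamma_B-\Gamma_EB$. Eliminating $w=\Delta p$ shows that
\begin{equation}\label{lft}
E_\Delta^{-1}[A_\Delta~B_\Delta]=[A~B]+D(I-\Delta H)^{-1}\Delta[F~G]\qquad\text{if }\|\Delta\|\,\|H\|<1 .
\end{equation}
We consider three classes of perturbations \emph{of size $\varepsilon$}.
\begin{enumerate}
\item \emph{Time-varying}: $w(t)=\Delta(t)p(t)$, where $\Delta$ is measurable and $\|\Delta(t)\|\le\varepsilon$.
\item \emph{Memoryless}: $w(t)=f(t,p(t))$, where $f$ is measurable in $t$, $\varepsilon$-Lipschitz in $p$, and $f(\cdot,0)\in L^2$.
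\item \emph{Causal}: $w=\mathcal N(p)$, where $\mathcal N$ maps $L^2(0,\infty)$ to $L^2(0,\infty)$ and
\begin{equation}\label{causal}
\int_0^\tau\|\mathcal N(p)-\mathcal N(\tilde p)\|^2dt\le\varepsilon^2\int_0^\tau\|p-\tilde p\|^2dt\qquad\text{for all }p,\ \tilde p,\ \tau .
\end{equation}
\end{enumerate}
Each class contains the previous one. The last includes stable transfer functions of $H_\infty$ norm at most $\varepsilon$, with or without delays. If $\varepsilon\|H\|<1$, then $x_0$ and $u$ determine the perturbed trajectory uniquely, by \eqref{causal} and Gronwall's inequality.

\begin{lemma}\label{lem:static}
Let $\varepsilon\ge0$, $\varepsilon\|H\|<1$ and $\Omega\in\{\C_+,\C\}$. Then $\varepsilon<\delta_\Omega$ if and only if
\begin{equation}\label{rank}
\operatorname{rank}[A_\Delta-\lambda E_\Delta~~B_\Delta]=n\qquad\text{for all }\lambda\in\Omega\text{ and }\|\Delta\|\le\varepsilon .
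\end{equation}
In this case there are $\mu,c>0$ such that, for all $z\in\Omega$ and all vectors $y,v$,
\begin{equation}\label{freq}
\|v\|^2-\varepsilon^2\|D^Hy+H^Hv\|^2+\mu\|zy-A^Hy-F^Hv\|^2+\mu\|B^Hy+G^Hv\|^2\ge c\|y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Clearly $\varepsilon<\delta_\Omega$ implies \eqref{rank}. The rank can drop only at eigenvalues of $E_\Delta^{-1}A_\Delta$, and these are bounded for $\Delta$ in a ball of radius slightly larger than $\varepsilon$. By compactness, \eqref{rank} therefore extends to some larger ball, so that $\varepsilon<\delta_\Omega$.

For \eqref{freq} we check the hypothesis of Lemma~\ref{lem:finsler} with $\Pi=\|v\|^2-\varepsilon^2\|q\|^2$, where $q=D^Hy+H^Hv$. If $y=0$ and $v\neq0$, then $\Pi>0$ because $\varepsilon\|H\|<1$. Suppose next that $y\ne0$, $A^Hy+F^Hv=zy$ with $z\in\Omega$, $B^Hy+G^Hv=0$, and $\Pi\le0$. Put $\Delta=qv^H/\|q\|^2$, or $\Delta=0$ if $q=0$. Then $\|\Delta\|\le\varepsilon$ and $v^H=q^H\Delta$, whence $v^H=y^HD(I-\Delta H)^{-1}\Delta$. By \eqref{lft}, $y^HE_\Delta^{-1}[A_\Delta~B_\Delta]=[\bar zy^H~~0]$, which contradicts \eqref{rank}.
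\end{proof}

\begin{remark}\label{rem:shift}\rm
If $\varepsilon<\delta_s$, the same compactness argument extends \eqref{rank} to $\re\lambda\ge-\beta$ for some $\beta>0$. Hence $\varepsilon<\delta_s$ remains true when $A$ is replaced by $A+\beta I$ in \eqref{sys}, with $B,D,F,G,H$ unchanged.
\end{remark}

\section{Perturbations in any of the blocks $J$, $R$, $E$ and $B$}

\subsection{A weighted solution operator}
We treat stabilizability and controllability together. The time interval is $\mathcal I=[0,\infty)$ if $\Omega=\C_+$, and $\mathcal I=[0,T]$ if $\Omega=\C$. We put $\|y\|_\partial^2=\|y(0)\|^2+\|y(T)\|^2$. All terms referring to $T$ are omitted when $\Omega=\C_+$.

\begin{lemma}\label{lem:weight}
Let $0<\gamma<\delta_\Omega$. There are $c_0,\mu>0$, a time $T$ if $\Omega=\C$, and a bounded Lipschitz function $W:\mathcal I\to[1,\infty)$, nondecreasing if $\Omega=\C_+$, such that
\begin{equation}\label{weighted}
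c_0\big(\|y\|_\partial^2+\|y\|_W^2\big)+\gamma^2\|q\|_W^2\le\|v\|_W^2+2\mu\big(\|r\|_W^2+\|s\|_W^2\big)
\end{equation}
for all $y\in H^1(\mathcal I)$ and $v\in L^2(\mathcal I)$, where
\begin{equation}\label{qrs}
q=D^Hy+H^Hv,\qquad r=-\dot y-A^Hy-F^Hv,\qquad s=B^Hy+G^Hv .
\end{equation}
\end{lemma}
\begin{proof}
Take $\mu,c$ from Lemma~\ref{lem:static} with $\varepsilon=\gamma$, and consider the integrable function
\[
P=\|v\|^2-\gamma^2\|q\|^2+2\mu\big(\|r\|^2+\|s\|^2\big)-c\|y\|^2 .
\]

\emph{Interior windows.} Let $a\in\Omega\cap\R$, and let $\chi$ be a real Lipschitz function with compact support that vanishes at the endpoints of $\mathcal I$. Extend $\chi y$ and $\chi v$ by zero. Apply \eqref{freq} with $z=a-i\omega$ to their Fourier transforms and integrate over $\omega$. We have
\[
-\tfrac{d}{dt}(\chi y)+a\chi y-A^H\chi y-F^H\chi v=\chi r-(\dot\chi-a\chi)y ,
\]
and the squared norm of this vector is at most $2\chi^2\|r\|^2+2(\dot\chi-a\chi)^2\|y\|^2$. Plancherel's theorem thus gives
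\begin{equation}\label{inner}
\int\chi^2P\ge-2\mu\int(\dot\chi-a\chi)^2\|y\|^2 .
\end{equation}

\emph{Boundary windows.} Since $\gamma\|H\|<1$, we have $\|v\|^2-\gamma^2\|q\|^2\ge c_1\|v\|^2-M\|y\|^2$ for some $c_1>0$. Also $|\frac d{dt}\|y\|^2|\le M(\|y\|^2+\|v\|^2+\|r\|^2)$. So there are $c_2,b>0$, independent of $y$ and $v$, with
\[
P\ge c_2\Big|\frac d{dt}\|y\|^2\Big|-2c_2b\|y\|^2 .
\]
Let $\chi$ be real and Lipschitz with compact support. Integration by parts yields
\begin{align}
\int\chi^2P&\ge c_2\|y(0)\|^2+2c_2\int\chi(\dot\chi-b\chi)\|y\|^2&&\text{if }\chi(0)=1,\ \chi(T)=0,\label{left}\\
\int\chi^2P&\ge c_2\|y(T)\|^2-2c_2\int\chi(\dot\chi+b\chi)\|y\|^2&&\text{if }\chi(0)=0,\ \chi(T)=1.\label{right}
\end{align}

\emph{The weight.} Choose an integer $N\geq 1$ such that $\nu=b/N$ satisfies $16\mu\nu^2+4c_2\nu\le c/2$, and put $\ell=\pi/(2\nu)$. If $\Omega=\C$, let $T=2N\ell$ and $a(t)=b-\nu t/\ell$. If $\Omega=\C_+$, let $a(t)=\max\{b-\nu t/\ell,0\}$. In both cases $a(t)\in\Omega$. Put $\psi(t)=\int_0^ta$ and $W=e^{2\psi}$. This weight has the stated properties, and $W(0)=W(T)=1$.

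For $j\ell\in\mathcal I$ let $\theta_j(t)=\cos\nu(t-j\ell)$ if $|t-j\ell|\le\ell$, and $\theta_j(t)=0$ otherwise. Put $\chi_j=\theta_je^\psi$. Then $\sum_j\chi_j^2=W$ on $\mathcal I$, almost every point lies in at most two of the supports, and
\[
|\dot\chi_j-a(j\ell)\chi_j|=\big|\dot\theta_j+(a-a(j\ell))\theta_j\big|e^\psi\le2\nu e^\psi .
\]
Note that $a(0)=b$ and $a(T)=-b$. Apply \eqref{left} to $\chi_0$, apply \eqref{right} to $\chi_{2N}$ if $\Omega=\C$, and apply \eqref{inner} with the parameter $a(j\ell)$ to every other $\chi_j$. Summation gives
\[
\int WP\ge c_2\|y\|_\partial^2-(16\mu\nu^2+4c_2\nu)\|y\|_W^2\ge c_2\|y\|_\partial^2-\frac c2\|y\|_W^2 .
\]
This implies \eqref{weighted} with $c_0=\min\{c_2,c/2\}$.
\end{proof}

\begin{lemma}\label{lem:dual}
In the setting of Lemma~\ref{lem:weight} let $\varrho=1/W$. There is a linear map that assigns to $x_0,x_T\in\C^n$ and $d,w\in L^2(\mathcal I)$ a solution $(x,u)\in H^1(\mathcal I)\times L^2(\mathcal I)$ of
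\[
\dot x=Ax+Bu+Dw+d,\qquad x(0)=x_0,\quad x(T)=x_T,
\]
such that $p=Fx+Gu+Hw$ satisfies
\begin{equation}\label{gain}
\|p\|_\varrho^2+\frac1{2\mu}\big(\|x\|_\varrho^2+\|u\|_\varrho^2\big)\le\frac1{\gamma^2}\|w\|_\varrho^2+\frac1{c_0}\big(\|x_0\|^2+\|x_T\|^2+\|d\|_\varrho^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The triples $(v,r,s)$ arising from \eqref{qrs} form a subspace $\mathcal Y$ of $L^2$. We equip $L^2$ with the equivalent norm whose square is the right-hand side of \eqref{weighted}. By \eqref{weighted}, the triple determines $y$, so
\[
\Lambda(v,r,s)=x_0^Hy(0)-x_T^Hy(T)+\int d^Hy+w^Hq
\]
is a well-defined linear functional on $\mathcal Y$. By the Cauchy--Schwarz inequality and \eqref{weighted}, $\|\Lambda\|^2$ is at most the right-hand side of \eqref{gain}. Write the Riesz representative of $\Lambda$ in $\overline{\mathcal Y}$ as $\varrho\cdot(p,\frac{x}{2\mu},-\frac{u}{2\mu})$. It depends linearly on the data, the functions $p,x,u$ satisfy \eqref{gain}, and
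\[
\Lambda(v,r,s)=\int p^Hv+x^Hr-u^Hs .
\]
Taking $y=0$ gives $p=Fx+Gu+Hw$. Taking $v=0$ gives
\[
-\int x^H\dot y=\int(Ax+Bu+Dw+d)^Hy+x_0^Hy(0)-x_T^Hy(T)\qquad\text{for all }y\in H^1(\mathcal I).
\]
This is the weak form of the differential equation together with its boundary conditions.
\end{proof}

\subsection{Stabilizability}
The weight $\varrho$ is nonincreasing when $\Omega=\C_+$. This is what allows perturbations with memory.

\begin{theorem}\label{thm:stab}
Let $\varepsilon\ge0$ and $\varepsilon\|H\|<1$. The following are equivalent.
\begin{enumerate}
\item $\varepsilon<\delta_s$.
\item For every causal perturbation $\mathcal N$ of size $\varepsilon$ and every $x_0$, the system \eqref{sys} with $w=\mathcal N(p)$ and $x(0)=x_0$ has a solution $(x,u,w)\in L^2(0,\infty)$.
\end{enumerate}
In this case the solution can be chosen as an $M$-Lipschitz function of $x_0$ with values in $L^2$, and with $\|(x,u,w)\|_2\le M(\|x_0\|+\|\mathcal N(0)\|_2)$. The constant $M$ does not depend on $\mathcal N$.
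\end{theorem}
\begin{proof}
``$1)\Rightarrow2)$'': Choose $\gamma\in(\varepsilon,\delta_s)$. Let $p(x_0,w)$ be the output given by Lemma~\ref{lem:dual} for $\Omega=\C_+$ and $d=0$. The norm $\|\cdot\|_\varrho$ is equivalent to $\|\cdot\|_2$. By \eqref{causal} and Lemma~\ref{lem:monotone}, $\mathcal N$ is $\varepsilon$-Lipschitz in this norm. Linearity and \eqref{gain} give
\[
\big\|\mathcal N(p(x_0,w))-\mathcal N(p(\tilde x_0,\tilde w))\big\|_\varrho\le\frac\varepsilon\gamma\|w-\tilde w\|_\varrho+\frac{\varepsilon}{\sqrt{c_0}}\|x_0-\tilde x_0\| .
\]
Hence $w\mapsto\mathcal N(p(x_0,w))$ is a contraction, and its fixed point yields the solution. The displayed inequality bounds the difference of two fixed points. With $(\tilde x_0,\tilde w)=(0,0)$ it bounds the fixed point itself. The bounds for $x$ and $u$ then follow from \eqref{gain}.

``$2)\Rightarrow1)$'': If $\varepsilon\ge\delta_s$, Lemma~\ref{lem:static} provides $\|\Delta\|\le\varepsilon$, $\lambda\in\C_+$ and $y\ne0$ with $y^H[A_\Delta-\lambda E_\Delta~~B_\Delta]=0$. Then $y^HE_\Delta x(t)=e^{\lambda t}y^HE_\Delta x_0$ for every control. So there is no solution in $L^2$ for $x_0=E_\Delta^Hy$.
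\end{proof}

\begin{corollary}\label{cor:sampled}
Let $\varepsilon<\delta_s$. There are $M,\beta>0$ with the following property. For every memoryless perturbation of size $\varepsilon$ with $f(\cdot,0)=0$, one can assign a control to each $x_0$ so that $x=0$ for $x_0=0$ and
\[
\|x(t)-\tilde x(t)\|\le Me^{-\beta t}\|x_0-\tilde x_0\|\qquad\text{for all }x_0,\ \tilde x_0\text{ and }t\ge0 .
\]
\end{corollary}
\begin{proof}
Take $\beta$ from Remark~\ref{rem:shift}. Multiplying all signals by $e^{\beta t}$ replaces $A$ by $A+\beta I$ and $f$ by $e^{\beta t}f(t,e^{-\beta t}p)$, which has the same size. Apply Theorem~\ref{thm:stab} to this system, and use $\|g(t)\|^2\le2\|g\|_2\|\dot g\|_2$ for $g\in H^1(0,\infty)$.
\end{proof}

Choose $\tau$ with $Me^{-\beta\tau}\le\frac12$, and restart this control from the current state at each time $k\tau$. The result is a sampled-data feedback under which the distance between any two trajectories at least halves in each period.

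\subsection{The optimal control problem}
We now return to the eigenvalue backward errors on the imaginary axis.

\begin{theorem}\label{thm:lq}
Let $\varepsilon\ge0$ and $\varepsilon\|H\|<1$. The following are equivalent.
\begin{enumerate}
\item $\varepsilon<\min\{\delta_s,\ \inf_{\omega\in\R}\eta(i\omega)\}$.
\item For every time-varying perturbation of size $\varepsilon$ and every $x_0$, the cost \eqref{cost} has a unique minimizer among the solutions $(x,u)\in L^2$ of the perturbed system with $x(0)=x_0$.
\item Statement 2 holds for all constant perturbations of size $\varepsilon$.
\end{enumerate}
In this case the optimal state satisfies $\|x(t)\|\le Me^{-\beta t}\|x_0\|$, with $M,\beta>0$ independent of the perturbation.
\end{theorem}
\begin{proof}
``$1)\Rightarrow2)$'': We apply Lemma~\ref{lem:finsler} on the imaginary axis with $\xi=(x,(u,w))$ and
\[
\Pi=\|w\|^2-\varepsilon^2\|p\|^2,\qquad K_1\xi=Ax+Bu+Dw,\qquad K_2\xi=(Q^{1/2}x,S^{1/2}u),
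\]
where $p=Fx+Gu+Hw$. To check the hypothesis, let $\xi\neq0$ and $K_2\xi=0$, so that $Qx=0$ and $u=0$. If $x=0$, then $\Pi>0$. If $x\ne0$, $K_1\xi=i\omega x$ and $\Pi\le0$, then $w=\Delta p$ for some $\|\Delta\|\le\varepsilon$. This gives $L_\Delta(-i\omega)(0,x,0)=0$, contrary to 1) and Remark~\ref{rem:kernel}.

Fix $\Delta(\cdot)$. By \eqref{lft} the perturbed system has uniformly bounded coefficients. Its solutions $(x,u)\in L^2$ with $x(0)=0$ thus form a closed subspace $\mathcal Z$. Extend such a solution by zero to $t<0$. Since $\Pi\le0$ along it, Lemma~\ref{lem:finsler} and Plancherel's theorem show that its cost is at least $(c/\mu)\|(x,u)\|_2^2$. So the cost is a bounded Hermitian form that is coercive on $\mathcal Z$.

By Theorem~\ref{thm:stab}, the feasible set is $\xi_0+\mathcal Z$ with $\|\xi_0\|_2\le M\|x_0\|$. Hence there is a unique minimizer, and its norm is at most $M\|x_0\|$, uniformly in $\Delta(\cdot)$. Its restriction to $[t,\infty)$ is optimal for the initial value $x(t)$. Therefore $V(t)=\int_t^\infty\|x\|^2+\|u\|^2$ satisfies $V\le M\|x\|^2\le-M\dot V$, and $V$ decays exponentially. Finally, $\|x(t)\|^2\le2\int_t^\infty\|x\|\|\dot x\|\le MV(t)$.

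``$2)\Rightarrow3)$'' is trivial.

``$3)\Rightarrow1)$'': As in the proof of Theorem~\ref{thm:stab}, we get $\varepsilon<\delta_s$. Suppose that $\inf_\omega\eta(i\omega)\le\varepsilon$. By Remark~\ref{rem:kernel} and compactness, there are $\|\Delta\|\le\varepsilon$, $\omega\in\R$ and $x_0\ne0$ with $\hat Ax_0=i\omega x_0$ and $Qx_0=0$, where $[\hat A~\hat B]=E_\Delta^{-1}[A_\Delta~B_\Delta]$. Choose $K$ such that $\hat A+\hat BK$ is asymptotically stable. For $h>0$ let
\[
\dot\zeta=(\hat A+\hat BK)\zeta+he^{(i\omega-h)t}x_0,\qquad\zeta(0)=0 .
\]
Then $x=e^{(i\omega-h)t}x_0+\zeta$, $u=K\zeta$ is feasible and has cost $O(h)$. So the infimum is zero. But zero cost forces $u=0$ and $x=e^{i\omega t}x_0\notin L^2$, which contradicts 3).
\end{proof}

\subsection{Controllability}
For $\Omega=\C$ the weight is not monotone, but this does not matter for memoryless perturbations.

\begin{theorem}\label{thm:contr}
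Let $\varepsilon\ge0$ and $\varepsilon\|H\|<1$. The following are equivalent.
\begin{enumerate}
\item $\varepsilon<\delta_c$.
\item There is $T>0$ such that, for every memoryless perturbation $f$ of size $\varepsilon$ and all $x_0,x_T\in\C^n$, the perturbed system has a solution with $u\in L^2(0,T)$, $x(0)=x_0$ and $x(T)=x_T$.
\end{enumerate}
If $\varepsilon<\delta_c$ and $\Gamma_E=0$, then statement 2 holds for every $f$ that is measurable in $t$, continuous in $p$, and satisfies $\|f(t,p)\|\le\varepsilon\|p\|+\varphi(t)$ for some $\varphi\in L^2(0,T)$.
\end{theorem}
\begin{proof}
``$2)\Rightarrow1)$'' follows by taking constant perturbations and using Lemma~\ref{lem:static}.

``$1)\Rightarrow2)$'': Use Lemma~\ref{lem:dual} with $\Omega=\C$, $\gamma\in(\varepsilon,\delta_c)$ and $d=0$. The map $w\mapsto f(\cdot,p)$ is a contraction in $\|\cdot\|_\varrho$, and its fixed point gives the solution.

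For the last statement we have $H=0$, and we first make the solution operator compact. Divide $[0,T]$ into intervals of equal length $h$. Let $\bar w$ be the step function of the mean values of $w$, and put $\zeta(t)=\int_0^t(w-\bar w)$. Then $\zeta$ vanishes at all mesh points and $\|\zeta\|_2\le h\|w\|_2$. Since $\varrho$ is Lipschitz and positive, $\|\bar w\|_\varrho\le(1+Mh)\|w\|_\varrho$.

Let $(\tilde x,u)$ be the solution from Lemma~\ref{lem:dual} for the data $x_0$, $x_T$, $d=AD\zeta$ and $\bar w$. Then $x=\tilde x+D\zeta$ solves $\dot x=Ax+Bu+Dw$ with the required boundary values. By \eqref{gain}, $p=Fx+Gu$ satisfies
\[
\|p\|_\varrho\le(\gamma^{-1}+Mh)\|w\|_\varrho+M(\|x_0\|+\|x_T\|).
\]
The affine map $w\mapsto p$ is compact, because $w\mapsto\bar w$ and $w\mapsto\zeta$ are compact. The map $p\mapsto f(\cdot,p)$ is continuous on $L^2$ by the growth bound. Choose $h$ with $\varepsilon(\gamma^{-1}+Mh)<1$. Then the composition maps a large $\|\cdot\|_\varrho$-ball into itself, and Schauder's theorem provides a fixed point.
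\end{proof}

\subsection{State estimation}
The estimate \eqref{weighted} can also be read in reverse time. Consider
\[
\dot x=Ax+f(t,x),\qquad\zeta=Cx+e,
\]
with measurement $\zeta$ and noise $e$. Here $f$ is measurable in $t$ and $\varepsilon$-Lipschitz in $x$, and $e$ and $f(\cdot,0)$ are locally square integrable. The distance to undetectability under perturbations of $A$ is
\[
\delta_d=\inf\big\{\|(A-\lambda I)y\|\ \big|\ \lambda\in\C_+,\ \|y\|=1,\ Cy=0\big\}.
\]

\begin{theorem}\label{thm:est}
Let $\varepsilon<\delta_d$. There are $M,\beta>0$ such that, for every such $f$ and every $\tau>0$, an estimate $\hat x_\tau$ can be formed from $f$ and $\zeta|_{[0,\tau]}$ with
\[
\|\hat x_\tau-x(\tau)\|^2\le M\Big(e^{-2\beta\tau}\|x(0)\|^2+\int_0^\tau e^{-2\beta(\tau-t)}\|e(t)\|^2dt\Big).
\]
The estimate is obtained from a linearly convergent sequence of linear least squares problems. If $\varepsilon\ge\delta_d$, then for some linear $f$ no estimate satisfies such a bound.
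\end{theorem}
\begin{proof}
The number $\delta_d$ equals $\delta_s$ for the pair $(A^H,C^H)$ with $D=F=I$, $G=0$ and $H=0$. Choose $\gamma\in(\varepsilon,\delta_d)$, shift $A^H$ by $\beta I$ as in Remark~\ref{rem:shift}, and take $W$ from Lemma~\ref{lem:weight}.

Given $y\in H^1(0,\tau)$, put $v=\dot y-Ay$. Apply \eqref{weighted} to the pair that equals $e^{-\beta t}(y,v)(\tau-t)$ for $t\le\tau$ and $(e^{\tau-t-\beta\tau}y(0),0)$ for $t>\tau$. Its residual $r$ vanishes on $[0,\tau]$. With $V(t)=e^{-2\beta(\tau-t)}W(\tau-t)$ we obtain
\begin{equation}\label{obs}
c_0\|y(\tau)\|^2+\gamma^2\|y\|_V^2\le\|\dot y-Ay\|_V^2+2\mu\|Cy\|_V^2+M_1e^{-2\beta\tau}\|y(0)\|^2,
\end{equation}
where $M_1>0$ does not depend on $\tau$.

The right-hand side is the square of a Hilbert space norm $\|\cdot\|_*$ of $\mathcal Ty=(\dot y-Ay,Cy,y(0))$. The operator $\mathcal T$ is bounded below on $H^1(0,\tau)$, so it has a least squares inverse $\mathcal T^\dagger$. Since $\mathcal T\mathcal T^\dagger$ is an orthogonal projection, the left-hand side of \eqref{obs} for $y=\mathcal T^\dagger g$ is at most $\|g\|_*^2$. Hence $\hat x\mapsto\mathcal T^\dagger(f(\cdot,\hat x),\zeta,0)$ is a contraction in $\|\cdot\|_V$ with factor $\varepsilon/\gamma$. Let $\hat x$ be its fixed point and $\hat x_\tau=\hat x(\tau)$. The true state is $x=\mathcal T^\dagger(f(\cdot,x),Cx,x(0))$, so $y=\hat x-x$ satisfies
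\[
c_0\|y(\tau)\|^2+\gamma^2\|y\|_V^2\le\varepsilon^2\|y\|_V^2+2\mu\|e\|_V^2+M_1e^{-2\beta\tau}\|x(0)\|^2 .
\]
This proves the bound.

If $\varepsilon\ge\delta_d$, let $(\lambda,y)$ attain $\delta_d$ and put $f(t,x)=-(A-\lambda I)yy^Hx$. The solutions $0$ and $e^{\lambda t}y$ have the same output, and their difference does not decay.
\end{proof}

\section{Perturbations only in $J$, $R$ and $B$}
A controllable system with constant coefficients can be steered arbitrarily fast. Under time-varying perturbations a positive time is needed, and we now determine it. In this section $E=I$, and the perturbed system is
\begin{equation}\label{ltv}
\dot x=(A+\Delta_A(t))x+(B+\Delta_B(t))u
\end{equation}
with bounded measurable $\Delta_A,\Delta_B$. The distance to uncontrollability is $\min_{\lambda\in\C}\sigma_{\min}([A-\lambda I~~B])$, see \cite{Eis}. We consider systems with
\begin{equation}\label{class}
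\min_{\lambda\in\C}\sigma_{\min}([A-\lambda I~~B])\ge\delta,\qquad\lambda_{\max}(R)-\lambda_{\min}(R)\le\sigma,
\end{equation}
and for $0\le\varepsilon<\delta$ we put
\[
\kappa=\sqrt{\delta^2-\varepsilon^2},\qquad
T_0=\inf_{0<s<\kappa}\Big(\frac{\pi}{\sqrt{\kappa^2-s^2}}+\frac{\sigma}{2s(\kappa-s)}\Big).
\]
Taking $s=\kappa/2$ gives $T_0\le2\sigma/\kappa^2+2\pi/(\sqrt3\,\kappa)$. If $\sigma=0$, in particular for lossless systems, then $T_0=\pi/\kappa$.

\subsection{The control time}
The problem reduces to a scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $\alpha$ be measurable on $[0,T]$ with values in an interval of length $\sigma$. Suppose that
\begin{equation}\label{scalar}
\int_0^T\big(\dot g+(a-\alpha)g\big)^2dt\ge\kappa^2\int_0^Tg^2dt\qquad\text{for all }a\in\R\text{ and all real }g\in H_0^1(0,T).
\end{equation}
Then $T\le T_0$.
\end{lemma}
\begin{proof}
After shifting $a$, we may assume $0\le\alpha\le\sigma$. Suppose that $T>T_0$. Then there are $s\in(0,\kappa)$ and $0<\nu<\sqrt{\kappa^2-s^2}$ with
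\[
T=2\tau+\frac{\sigma}{2s(\kappa-s)},\qquad\tau=\frac\pi{2\nu}.
\]
Let $b(t)$ be $0$ on $[0,\tau]$, $\sigma$ on $[T-\tau,T]$, and linear in between, where its slope is $2s(\kappa-s)$. Let $\theta>0$ be the square root of the centred Gaussian density with variance $s^2$. For real $h\in H_0^1(0,T)$, the function $g_a(t)=h(t)\theta(a-b(t))$ satisfies
\[
\dot g_a+(a-\alpha)g_a=\Big(\dot h+(b-\alpha)h+(a-b)\Big(1+\frac{\dot b}{2s^2}\Big)h\Big)\theta(a-b).
\]
Insert $g_a$ in \eqref{scalar} and integrate over $a\in\R$. The cross term vanishes, and we obtain
\begin{equation}\label{avg}
\int_0^T\big(\dot h+(b-\alpha)h\big)^2+\Big(\Big(s+\frac{\dot b}{2s}\Big)^2-\kappa^2\Big)h^2\ dt\ge0 .
\end{equation}
Now take $h=e^\Phi\varphi$ with $\dot\Phi=\alpha-b$, where $\varphi$ equals $\sin\nu t$, $1$ and $\sin\nu(T-t)$ on the three subintervals. On the middle one the integrand of \eqref{avg} is zero. The first one contributes
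\[
\int_0^\tau e^{2\Phi}\big(\nu^2\cos^2\nu t-(\kappa^2-s^2)\sin^2\nu t\big)dt<\nu^2\int_0^\tau e^{2\Phi}\cos2\nu t\ dt\le0 .
\]
The last step holds because $\Phi$ is nondecreasing on $[0,\tau]$, while $\cos2\nu t$ is decreasing and odd about $\tau/2$. On the last subinterval $\Phi$ is nonincreasing, so by symmetry its contribution is negative too. This contradicts \eqref{avg}.
\end{proof}

\begin{theorem}\label{thm:time}
Assume \eqref{class} and $0\le\varepsilon<\delta$. Suppose that $\|[\Delta_A(t)~\Delta_B(t)]\|\le\varepsilon$ for all $t$ or, more generally, that
\begin{equation}\label{transversal}
\|(I-ee^H)\Delta_A(t)^He\|^2+\|\Delta_B(t)^He\|^2\le\varepsilon^2\qquad\text{for all }t\text{ and all unit vectors }e .
\end{equation}
Then \eqref{ltv} is controllable on every interval of length $T>T_0$.
\end{theorem}
\begin{proof}
Suppose that \eqref{ltv} is not controllable on an interval of length $T$. After translating and reversing time, there is a nowhere vanishing $y$ on $[0,T]$ with $\dot y=(A+\Delta_A)^Hy$ and $(B+\Delta_B)^Hy=0$. Put
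\[
e=\frac{y}{\|y\|}\exp\Big(-i\int_0^t\frac{\im(y^H\Delta_A^Hy)}{\|y\|^2}\Big),\qquad\alpha=-e^HRe,\qquad v=(I-ee^H)\Delta_A^He .
\]
Since $\frac d{dt}\log\|y\|=\alpha+\re(e^H\Delta_A^He)$, we have $\dot e=A^He-\alpha e+v$. For real $g\in H_0^1(0,T)$ and $a\in\R$, the function $\xi=ge$ therefore satisfies
\[
\dot\xi+a\xi-A^H\xi=\big(\dot g+(a-\alpha)g\big)e+gv,\qquad B^H\xi=-g\Delta_B^He .
\]
Using Plancherel's theorem with \eqref{class}, and then $v\perp e$ and \eqref{transversal}, we get
\[
\delta^2\int g^2\le\int\|\dot\xi+a\xi-A^H\xi\|^2+\|B^H\xi\|^2\le\int\big(\dot g+(a-\alpha)g\big)^2+\varepsilon^2\int g^2 .
\]
This is \eqref{scalar}, so $T\le T_0$.
\end{proof}

The next theorem shows that $T_0$ is optimal for $\sigma=0$, and that the term $2\sigma/\kappa^2$ is optimal in general.

\begin{theorem}\label{thm:sharp}
Let $0<\varepsilon<\delta$, $\sigma\ge0$ and $0<T<\max\{\pi/\kappa,\,2\sigma/\kappa^2\}$. There are matrices $A,B$, of some size, that satisfy \eqref{class}, and a continuous perturbation with $\|[\Delta_A(t)~\Delta_B(t)]\|\le\varepsilon$, such that \eqref{ltv} is not controllable on $[0,T]$.
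\end{theorem}
\begin{proof}
Choose $\varepsilon_1\in(0,\varepsilon)$ such that $\kappa_1=(\delta^2-\varepsilon_1^2)^{1/2}$ satisfies $\ell:=\max\{\pi/\kappa_1,2\sigma/\kappa_1^2\}>T$. On $H_0^1(0,\ell)$, with space variable $\xi$, let $\mathcal Ay=-y'+\alpha y$, where $\alpha(\xi)=\sigma\xi/\ell$. For real $a$, integration by parts gives
\[
\|(a-\mathcal A)y\|_2^2=\|y'\|_2^2+\|(a-\alpha)y\|_2^2+\frac\sigma\ell\|y\|_2^2=\|y'-(a-\alpha)y\|_2^2+\frac{2\sigma}\ell\|y\|_2^2 .
\]
By Wirtinger's inequality this is at least $\max\{\pi^2/\ell^2,2\sigma/\ell\}\|y\|_2^2\ge\kappa_1^2\|y\|_2^2$. Replacing $y$ by $e^{i\omega\xi}y$ shows that $\|(z-\mathcal A)y\|_2\ge\kappa_1\|y\|_2$ for all $z\in\C$.

Let $P_n$ be the orthogonal projection of $L^2(0,\ell)$ onto the span $\mathcal V$ of $\sin(k\pi\xi/\ell)$, $k=1,\dots,n$. With respect to orthonormal bases of $\mathcal V$ and $(I-P_n)\mathcal A\mathcal V$, define
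\[
A^H=P_n\mathcal A|_{\mathcal V},\qquad B_1^H=(I-P_n)\mathcal A|_{\mathcal V},\qquad B=[B_1~~\varepsilon_1I].
\]
For $y\in\mathcal V$ we have $\|(zI-A^H)y\|^2+\|B^Hy\|^2=\|(z-\mathcal A)y\|_2^2+\varepsilon_1^2\|y\|^2\ge\delta^2\|y\|^2$. Moreover, $-y^HRy=\int\alpha|y|^2\in[0,\sigma\|y\|^2]$. Thus \eqref{class} holds.

Let $g\ne0$ be smooth with support in $(0,\ell-T)$. Then $Y(t,\xi)=e^{\sigma\xi^2/(2\ell)}g(\xi-t)$, $0\le t\le T$, is a smooth curve in $H_0^1(0,\ell)\setminus\{0\}$ with $\dot Y=\mathcal AY$. Put $y=P_nY$. Since $P_n\to I$ strongly in $H_0^1$, the ratio $\|\dot y-\mathcal Ay\|_2/\|y\|_2$ tends to zero uniformly on $[0,T]$. For large $n$ define
\[
\Delta_A^H=(\dot y-A^Hy)\frac{y^H}{\|y\|^2},\qquad\Delta_B^H=-B^Hy\frac{y^H}{\|y\|^2}.
\]
Then $\dot y=(A+\Delta_A)^Hy$ and $(B+\Delta_B)^Hy=0$. Also $\|[\Delta_A~\Delta_B]\|^2=\varepsilon_1^2+\|\dot y-\mathcal Ay\|_2^2/\|y\|^2\le\varepsilon^2$ for large $n$. Reversing time gives the required perturbation.
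\end{proof}

\subsection{Symmetry-preserving perturbations of $J$ and $B$, or of $R$ and $B$}
These two classes are not of the form considered in section~3. For controllability, they are covered by \eqref{transversal}. Constant perturbations with such symmetries are studied in \cite{KK}.

\begin{corollary}\label{cor:sym}
Let $\Delta_A$ be restricted to skew-Hermitian matrices, or to Hermitian matrices, and put $\delta^{\mathcal S}=\min_{\lambda\in\C}\sigma_{\min}([\sqrt2(A-\lambda I)~~B])$. If $\sup_t\|[\Delta_A(t)~\Delta_B(t)]\|_F<\delta^{\mathcal S}$, then \eqref{ltv} is controllable on all sufficiently long intervals. Some constant perturbation of the given type with Frobenius norm $\delta^{\mathcal S}$ destroys controllability.
\end{corollary}
\begin{proof}
The symmetry gives $\|\Delta_A\|_F^2\ge2\|(I-ee^H)\Delta_A^He\|^2$ for unit vectors $e$. The first claim thus follows from Theorem~\ref{thm:time} for the pair $(A,B/\sqrt2)$, the perturbation $(\Delta_A,\Delta_B/\sqrt2)$ and $\delta=\delta^{\mathcal S}/\sqrt2$.

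Let $\lambda$ and the unit vector $y$ attain $\delta^{\mathcal S}$, and put $v=(A-\lambda I)^Hy$. Optimality of $\lambda$ implies $v\perp y$. Take $\Delta_A^H=-vy^H\pm yv^H$ and $\Delta_B=-yy^HB$. Then $y^H[A+\Delta_A-\lambda I~~B+\Delta_B]=0$, and the squared Frobenius norm is $2\|v\|^2+\|B^Hy\|^2=(\delta^{\mathcal S})^2$.
\end{proof}

\section{Examples}
The first example shows that Theorem~\ref{thm:stab} cannot be obtained from the stability radius of a loop closed by a fixed state feedback.

\begin{example}\label{ex:feedback}\rm
Let $E=I$, let $[A~B]$ be perturbed without structure, and for $h>0$ take
\[
A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\h\end{bmatrix}.
\]
With $r=|1-\lambda|/h$ we have $\sigma_{\min}([A-\lambda I~~B])^2=h^2(r^2-r+1)$. Hence $\delta_s=\delta_c=\sqrt3h/2$. Let $K=[k_1~k_2]$ be any stabilizing feedback, with closed-loop eigenvalues $\lambda_1,\lambda_2$. Then
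\[
h^2|k_1|=|\det(I-A-BK)|=|1-\lambda_1|\,|1-\lambda_2|>-\re(\lambda_1+\lambda_2).
\]
Adding $h^2\bar k_1/|k_1|$ to the first entry of $B$ raises the closed-loop trace by $h^2|k_1|$ and so destroys stability. No fixed $K$ tolerates all perturbations of norm $h^2$, although the threshold is of order $h$.
\end{example}

The second example shows that a large symmetry-preserving backward error may give no protection against time-varying perturbations.

\begin{example}\label{ex:skew}\rm
Let $E=I$, $B=0$, $Q=0$, $h>0$ and
\[
A=\operatorname{diag}(-h,\ A_2+i\omega_0I),\qquad A_2=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad\Big(\frac{\omega_0}2-5\Big)\sqrt{\frac h{1+h}}\ge1 .
\]
Here $\|A_2\|\le5$, $\|(A_2-zI)^{-1}\|\le5$ on $\C_+$, and the Hermitian part of $A_2$ has largest eigenvalue $1$.

Suppose that $(A+\Delta_J)x=\lambda x$, where $\Delta_J$ is skew-Hermitian, $\lambda\in\C_+$, and $x=(x_1,x_2)\in\C\times\C^2$ is a unit vector. Then $\re x^HAx\ge0$, so $\|x_2\|^2\ge h/(1+h)$. If $\im\lambda\le\omega_0/2$, the second block gives $\|(A-\lambda I)x\|\ge1$. Otherwise $\sigma_{\min}(A-\lambda I)\ge1/5$. In both cases $\|\Delta_J\|\ge1/5$. Thus constant skew-Hermitian perturbations of $J$ with norm below $1/5$ neither destroy stability nor give $L(z)$ an imaginary eigenvalue.

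Now let $x(t)=\big(1,\sqrt{h/2}\,e^{i\omega_0t},\sqrt{h/2}\,e^{i\omega_0t}\big)$ and $v=\dot x-Ax$. One computes $x^Hv=0$ and $\|v\|^2=h^2+5h$. The periodic skew-Hermitian matrix $\Delta_J=(vx^H-xv^H)/\|x\|^2$ satisfies $\dot x=(A+\Delta_J)x$ and $\|\Delta_J\|_F\le\sqrt{10h}$. Since $x$ does not decay and $B=0$, the perturbed problem is infeasible. As $h\to0$, the ratio of the constant to the time-varying threshold is unbounded.
\end{example}

\section{Conclusions}
For nonsingular $E$ and semidefinite $Q$, the block-structured backward errors of the pencil \eqref{pencil} give exact thresholds far beyond constant perturbations. The table lists the cases settled here. A check mark means that the threshold equals the one for constant perturbations.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
property&structure&perturbations&result\\ \hline
stabilizability&one full block&causal Lipschitz&\checkmark\ Theorem~\ref{thm:stab}\\ \hline
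unique optimal control&one full block&time-varying&\checkmark\ Theorem~\ref{thm:lq}\\ \hline
controllability&one full block&memoryless Lipschitz&\checkmark\ Theorem~\ref{thm:contr}\\ \hline
state estimation&$A$, with $E=I$&memoryless Lipschitz&\checkmark\ Theorem~\ref{thm:est}\\ \hline
controllability&$J,B$ or $R,B$ with symmetry, $E=I$&time-varying&\checkmark\ Corollary~\ref{cor:sym}\\ \hline
stabilizability&$J$ with symmetry&time-varying&fails, Example~\ref{ex:skew}\\ \hline
\end{tabular}
\end{center}

The controls constructed here use knowledge of the perturbation, including its future, whereas the state estimator uses only past measurements. Exactness refers to complex perturbations. For real data and real perturbations the conditions remain sufficient, as one sees by taking real parts in Lemma~\ref{lem:dual}, but we do not claim that they are necessary. Singular $E$, indefinite $Q$, and symmetry-preserving perturbations of $E$ are not covered.

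\end{document}
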